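# Efficient Coding of Arbitrary Trajectories by a Fixed Population of Poisson Grid Cells

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Theories of grid cell coding usually optimize the code for a static position, or for one model of motion. Here we treat all statistics of motion at once, for independent Poisson neurons with a bounded firing rate in a square arena. We prove that a single grid code, read out in real time by an ideal observer, matches any encoder with $N_0$ neurons, even one that has memory, feedback and knowledge of the future. The comparison uses a bounded local loss and allows any prescribed additive tolerance. For a given loss, tolerance and field shape, the code has $O(N_0+\log(\text{range}/\text{resolution}))$ cells.

On/off firing fields obey a sharper law. If $R$ bits per second describe the trajectory to accuracy $\Delta$, and the population emits $S$ spikes per second, then errors larger than a sufficiently large fixed multiple of $\Delta$ occupy at most a fraction $(1+\delta)R/S$ of the time, for any prescribed $\delta>0$. In large arenas and for small $R/S$, no fixed code with the same size and peak rate guarantees a constant below 1. When such guarantees are required at several widely separated scales, separate modules sized by the information rate at each scale use asymptotically at most 6.2% more cells than the best fixed code.

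## INTRODUCTION

According to the efficient coding hypothesis, a neural representation should be shaped by the statistics of the variable that it represents (Barlow, 1961). Grid cells have become a test case for this idea. For a static position, their modular code covers a range that grows exponentially with the number of modules (Fiete et al., 2008; Sreenivasan and Fiete, 2011; Mathis et al., 2012; Wei et al., 2015; Vágó and Ujfalussy, 2018).

Mosheiff et al. (2016) brought the animal's motion into this theory. Optimizing nested codes, they found that module population sizes should scale with the grid spacing $\lambda$ as $\lambda^{-2}$ for a random walk, and as $\lambda^{-1}$ for motion at constant velocity. They expected similar principles to hold for other motions and for codes that are not nested, and left the unrestricted optimization open. Natural trajectories follow neither model, since they include pauses, habitual routes and goals. Two questions therefore remain. What determines the number of neurons needed to represent a general trajectory in real time? And how much is lost by using fixed tuning curves, instead of an encoder that predicts the motion and signals only what is new?

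Here we answer both questions, for Poisson neurons with a bounded rate and for bounded measures of error. The number of neurons is set by the rate at which the trajectory can be compressed offline. One grid code attains this benchmark for every motion, up to a constant factor, a term logarithmic in the range, and an additive tolerance in the error. For the fraction of time spent in large errors we identify the best worst-case constant, in the limit where this fraction is small. We also derive an allocation rule for widely separated scales, with a lower bound that applies to arbitrary tuning curves. The two power laws above are instances of this rule.

Earlier results on encoding in real time address particular sources, such as Gaussian processes (Susemihl et al., 2013), or unstable linear systems, for which Sahai and Mitter (2006) constructed memoryless but time-varying encoders. Our starting point is the classical relation between information and causal estimation of Poisson rates (Liptser and Shiryaev, 2001; Atar and Weissman, 2012; No and Weissman, 2014). That relation concerns the firing rates themselves, and counts information about every detail of the trajectory that affects them. We apply it to a compressed description of the trajectory, an idea used in learning theory by Russo and Van Roy (2022) and Jeon et al. (2022). We then construct tuning curves that convert it into a bound on the position error for all motions simultaneously.

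## RESULTS

### Encoding of an arbitrary trajectory

Consider an arena $A=[0,L]^2$ and a resolution $\Delta\le L/2$. A *motion* is a random measurable path $X:[0,T]\to A$. We assume nothing else about its law: it need not be continuous, stationary or Markov.

A *fixed code* consists of $N$ measurable tuning curves $g_\mu:A\to[0,1]$. Given $X$, the cells fire as independent Poisson processes with rates $rg_\mu(X_t)$. A *decoder* produces an estimate $\hat X_t\in A$ from the spikes emitted before $t$, possibly with independent randomization. Except in Theorem 4, it is an ideal observer that knows the law of the motion.

A *description* is any random path $Y$ in $A$, jointly distributed with $X$. It may depend on the entire trajectory. Its *rate* is $I(X;Y)/T$, in bits per second. We measure the error of a description, or of a decoder, in two ways:

$$
\mathcal E(Y)=\frac1T\int_0^T \mathbb E\,\ell\!\left(\frac{X_t-Y_t}{\Delta}\right)dt,
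\qquad
\Lambda_\rho(Y)=\frac1T\int_0^T \mathbb P(|X_t-Y_t|>\rho)\,dt. \tag{1}
$$

Here $\ell$ is a *local loss*: a continuous function $\mathbb R^2\to[0,1]$ that equals 1 outside a bounded set. An example is the truncated squared error $\min(|z|^2,1)$. We call $\Lambda_\rho$ the *lost fraction*. The distortion–rate function $\mathcal E^*(R)$ is the infimum of $\mathcal E(Y)$ over descriptions of rate at most $R$.

Our benchmark is an *adaptive encoder*. Its $N_0$ neurons also have intensities at most $r$, but these may depend on time, on earlier spikes, and on the whole past and future of the trajectory. Such a population transmits at most $N_0r/(e\ln2)$ bits per second (Kabanov, 1978; see Lemma 1). Hence any estimate formed from its spikes, even offline, satisfies

$$
\mathcal E\ \ge\ \mathcal E^*\!\left(\frac{N_0r}{e\ln 2}\right). \tag{2}
$$

To define grid codes, let $B_0$ map two unit vectors at $60^\circ$ to the standard basis of $\mathbb Z^2$. A module with spacing $\lambda$ and rotation $O$ has the matrix $B=B_0O/\lambda$, and consists of $q^2$ cells with evenly spread phases:

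$$
g(x)=G(Bx-\theta),\qquad \theta\in\{0,1/q,\dots,(q-1)/q\}^2. \tag{3}
$$

The field shape $G:\mathbb R^2/\mathbb Z^2\to[0,1]$ is *admissible* if it is Riemann integrable and $\hat G=\int G(\theta)e^{-2\pi i\theta_1}d\theta\ne0$. Periodic arrays of Gaussian fields are admissible.

**Theorem 1.** *Fix a local loss, an admissible shape and $\delta>0$. There is a constant $C$, depending only on these, with the following property. For all integers $m\ge C\ln(L/\Delta)$ and $q\ge C$, there is one grid code with $m$ modules and $N=mq^2$ cells such that, for every $T$ and every motion, some decoder satisfies*

$$
\mathcal E(\hat X)\ \le\ \mathcal E^*(R)+\delta+C\sqrt{\frac{R}{Nr}}
\qquad\text{for all }R\ge0. \tag{4}
$$

*Consequently, for every $N_0$ there is one grid code with*

$$
N\le C'\,\big(N_0+\ln(L/\Delta)\big) \tag{5}
$$

*cells whose error, for every motion, exceeds that of any adaptive encoder with $N_0$ neurons by at most $2\delta$. The constant $C'$ has the same dependence as $C$.*

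Equations (2) and (4) bound the error from both sides by the same function. Thus, within the stated tolerance, operating in real time with no memory and no knowledge of the motion costs the encoder only a constant factor and a term for the range. Note that the cost of the range is added to that of the motion, and does not multiply it.

The reason can be seen by comparing two observers. One sees only the spikes, and the other also knows a good description $Y$. Whenever they predict different firing rates, the spikes reveal information about $Y$ at a rate proportional to $N$. Since only $RT$ bits can be revealed, their predictions must nearly agree most of the time. The grid code is chosen so that observers who agree about the rates can estimate position equally well. Movement on scales finer than the description incurs no cost, however complex it is.

### One spike per bit

When the description is rarely wrong, we can remove the additive tolerance and find the best constant. Let $G$ be the indicator of the upward triangles in the triangular tiling. An *on/off module* has two cells for each phase in Eq. (3), with shapes $G$ and $1-G$. Each cell has a triangular lattice of triangular fields. Exactly half of the cells are active at every position, so the population spike rate is

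$$
S=Nr/2 .
$$

**Theorem 2.** *Let $0<\delta<1$.*

*(a) There are constants $C,K$, depending only on $\delta$, with the following property. For all $m\ge C\ln(L/\Delta)$ and $q\ge C$ there is one code with $m$ on/off modules, of $2q^2$ cells each and a common spacing proportional to $\Delta$, such that for every motion some decoder satisfies*

$$
\Lambda_{K\Delta}(\hat X)\ \le\ (1+\delta)\frac RS+C\,\Lambda_\Delta(Y) \tag{6}
$$

*for every description $Y$, where $R$ is its rate.*

*(b) Let $K>0$, and let $L/\Delta$ be sufficiently large in terms of $K$ and $\delta$. Take any fixed code with $N$ cells, and set $S=Nr/2$. For every $R>0$ and every positive multiple $T$ of $1/R$, there is a motion with entropy $RT$ bits for which every decoder satisfies*

$$
\Lambda_{K\Delta}(\hat X)\ \ge\ (1-\delta)\left(1-e^{-S/(2R)}\right)\frac RS. \tag{7}
$$

In the worst case, then, each bit in the description of the trajectory leaves the observer lost for the duration of one population interspike interval. When $R/S$ is small, no choice of tuning curves with the same $N$ and $r$ gives a better guarantee.

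Part (b) also explains the additive tolerance in Theorem 1. An encoder that sees the future can send the bits of this motion in advance. Its lost fraction tends to zero as $T\to\infty$, provided that $R<N_0r/(e\ln2)$ (Wyner, 1988). Meanwhile, a fixed code with $N\ge N_0$ cells can be lost for a fraction of order $N_0/N$. A purely multiplicative comparison of errors is therefore impossible.

### Population sizes across scales

For a single resolution, Theorem 2 uses equal modules with a single spacing. A hierarchy appears when one code must serve several regimes of behavior, such as slow motion that should be resolved finely and fast motion that should be resolved coarsely.

Let $L/2\ge\Delta_1>\dots>\Delta_M$, and specify a rate $R_j>0$ and a tolerance $\varepsilon_j\in(0,1)$ at each scale. Given $K$, we say that a code *meets demand $j$* if the following holds for every $T$. Whenever a motion has a description of rate at most $R_j$ with $\Lambda_{\Delta_j}(Y)=0$, some decoder attains $\Lambda_{K\Delta_j}(\hat X)\le\varepsilon_j$.

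**Theorem 3.** *For every $0<\delta<1$ there are constants $K,C,Q_0$, depending only on $\delta$, such that the following hold for any number of scales.*

*(a) All demands are met by a grid code in which the modules serving scale $j$ have spacing proportional to $\Delta_j$ and contain altogether*

$$
N_j\ \le\ 2(1+\delta)\frac{R_j}{r\varepsilon_j}+C\ln\frac{L}{\Delta_j}\quad\text{cells}. \tag{8}
$$

*(b) Set $\Delta_0=L$, and suppose that all ratios $\Delta_{j-1}/\Delta_j$ are integers of size at least $Q_0$. Every fixed code that meets all demands has*

$$
N\ \ge\ e\ln2\sum_{j=1}^M(1-\varepsilon_j-\delta)\frac{R_j}{r\varepsilon_j}. \tag{9}
$$

When $\delta$ and the $\varepsilon_j$ are small, and the logarithmic terms are negligible, the ratio of the bounds approaches $2/(e\ln2)<1.062$. The same number is familiar from the loss incurred by using a uniform input on a binary channel (Shulman and Feder, 2004).

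The lower bound assumes no periodicity and no modules, and it allows each neuron to respond at every scale. Its proof divides the information capacity of any code into contributions from the separate scales, and bounds each contribution individually. Thus mixing scales within cells can save only about 6% of the population.

With equal tolerances, the leading term of Eq. (8) gives

$$
N_j\propto R_j. \tag{10}
$$

The description rate of a random walk scales as $\Delta^{-2}$ (Dereich and Scheutzow, 2006), and demands with this scaling give $N_j\propto\lambda_j^{-2}$. The rate needed for arbitrary paths of bounded speed scales as $\Delta^{-1}$, giving $N_j\propto\lambda_j^{-1}$. These are the two laws of Mosheiff et al. (2016). Here they arise from guarantees over all motions with the specified rates.

### Readout without knowledge of the motion statistics

The decoder, too, can dispense with a statistical model. Take any countable list of measurable paths $y^\alpha$ in $A$, with description lengths $b_\alpha$ such that $\sum_\alpha2^{-b_\alpha}\le1$. The list may combine many models of motion, and need not contain the true path.

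Consider the following readout of the code in Theorem 2(a), with $K_0=K-2$. Start with weights $\pi_\alpha\propto2^{-b_\alpha}$ that sum to 1. When cell $\mu$ fires at time $t$, update all weights simultaneously:

$$
\pi_\alpha\leftarrow\pi_\alpha\Bigg[1+\frac14\sum_{\alpha':\,|y_t^{\alpha'}-y_t^\alpha|>K_0\Delta}\pi_{\alpha'}\Big(g_\mu(y_t^\alpha)-g_\mu(y_t^{\alpha'})\Big)\Bigg]. \tag{11}
$$

At each time, report $y^\alpha_t$ with probability $\pi_\alpha$. This rule combines multiplicative weights (Littlestone and Warmuth, 1994) with pairwise tests between well separated hypotheses (Birgé, 2006).

**Theorem 4.** *Use the code and constants constructed for Theorem 2(a), and fix $T$ and the list. For a deterministic measurable trajectory $x$, let $\epsilon_\alpha(x)$ be the fraction of time at which $|x_t-y^\alpha_t|>\Delta$.*

*(a) There is one randomized decoder that satisfies, for every $x$ and every $\alpha$,*

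$$
\Lambda_{K\Delta}\le(1+\delta)\frac{b_\alpha}{ST}+C\epsilon_\alpha(x). \tag{12}
$$

*(b) The explicit readout (11) satisfies, for every $x$ and every $\alpha$,*

$$
\Lambda_{K\Delta}\le14\frac{b_\alpha}{ST}+7\epsilon_\alpha(x). \tag{13}
$$

The law of one spike per bit therefore holds for individual trajectories.

The multiplier in Eq. (11) depends on a path only through its present position. Suppose that the list consists of the paths of a finite, discrete-time Markov chain, weighted by their probabilities. It then suffices to store the total weight at each position. The readout becomes a network of place cells, with linear recurrent connections given by the transition matrix and multiplicative competition between distant cells.

## DISCUSSION

For Poisson neurons and bounded local losses, the statistics of motion determine the size of an efficient code through the distortion–rate function. All finer knowledge of the motion can be left to the decoder, at the price given in Theorem 1. An encoder with fixed tuning curves can thus benefit from a predictable route even though it makes no predictions.

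The results also clarify what a non-uniform allocation of grid cells may indicate. Near-optimal worst-case tracking at one resolution does not require it. It is, however, the efficient way to guarantee performance at several widely separated resolutions with different information rates. Equation (10) suggests comparing module population sizes with the compression rates of recorded trajectories at the corresponding scales, without fitting a model of motion.

Several limitations should be kept in mind. The constants $C$, $K$ and $Q_0$ are not optimized, and we do not claim that they fit entorhinal parameters. In particular, Theorem 3(b) does not determine a spacing ratio such as $\sqrt2$. Our error measures count large errors without weighting them by their size. The sharpness in Theorems 2 and 3 concerns the worst motion with a given rate, and a particular motion may be easier to track. Finally, our decoders are in general recurrent and nonlinear. It remains open which motions can be tracked as efficiently by the feedforward readout of Mosheiff et al. (2016).

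## PROCEDURES

### Information and predicted firing rates

Let $Z$ denote the spike trains, and let $\langle\cdot\rangle$ denote the average over cells. Set

$$
\varphi(v)=v\ln v,\qquad \kappa(v,u)=v\ln(v/u)-v+u .
$$

Given a description $Y$, we generate $Z$ independently of $Y$ conditional on $X$. The two observers discussed above predict the normalized rates

$$
u_\mu(t)=\mathbb E[g_\mu(X_t)\mid Z_{<t}],\qquad
v_\mu(t)=\mathbb E[g_\mu(X_t)\mid Y,Z_{<t}].
$$

**Lemma 1.** *For any fixed code and any description of rate $R$,*

$$
\frac1T\int_0^T\mathbb E\langle\kappa(v,u)\rangle\,dt\le\frac{R\ln2}{Nr}. \tag{14}
$$

*An adaptive encoder with $N_0$ neurons has $I(X;Z)\le N_0rT/(e\ln2)$ bits.*

*Proof.* We use two standard facts about point processes with bounded intensities (Brémaud, 1981; Liptser and Shiryaev, 2001). First, the intensity relative to a smaller history, which still includes the past spikes, is the conditional expectation of the original intensity. Second, suppose that the intensities relative to the process's own history are $ra_\mu$. Then the relative entropy of its law, with respect to independent Poisson processes of rate $r$, is $r\,\mathbb E\int\sum_\mu\kappa(a_\mu,1)\,dt$ nats.

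Apply the second fact with and without conditioning on $Y$, and subtract. Since $u_\mu=\mathbb E[v_\mu\mid Z_{<t}]$,

$$
I(Y;Z)\ln2=Nr\int_0^T\mathbb E\langle\varphi(v)-\varphi(u)\rangle\,dt
=Nr\int_0^T\mathbb E\langle\kappa(v,u)\rangle\,dt .
$$

The data processing inequality gives $I(Y;Z)\le RT$, proving Eq. (14). For an adaptive encoder, use the first equality with $Y=X$, and note that $-1/e\le\varphi\le0$ on $[0,1]$. ∎

### Choice of modules

We select modules by sampling, as in the random feature construction of Rahimi and Recht (2007). In Lemmas 2–4 we take $\Delta=1$, so that $L\ge2$.

**Lemma 2.** *Let $F$ be a random function on $[-L,L]^2$, bounded in absolute value by $c_1$, whose Lipschitz constant has mean at most $c_2$. If $m\ge C(c_1,c_2,\eta)\ln L$, then with positive probability the average of $m$ independent copies is everywhere within $\eta$ of $\mathbb EF$.*

*Proof.* By Markov's inequality, with probability at least $1/2$ the difference between the average and $\mathbb EF$ is $3c_2$-Lipschitz. Choose a net of radius $\eta/(6c_2)$ with $O(L^2)$ points. By Hoeffding's inequality, the probability that the difference exceeds $\eta/2$ in absolute value at some net point is at most $O(L^2)\exp(-m\eta^2/8c_1^2)$. For a suitable $C$ this is less than $1/2$. ∎

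**Lemma 3.** *In the setting of Theorem 1, for sufficiently large $C$, one can choose the modules and continuous weights $w_\mu(a)$ so that*

$$
\big|\,1-\ell(x-a)-\langle w(a)g(x)\rangle\,\big|\le\delta/2\qquad(x,a\in A). \tag{15}
$$

*The weights satisfy $|w_\mu|\le W$, where $W$ depends only on $\ell$, $G$ and $\delta$.*

*Proof.* Choose a nonzero, smooth, compactly supported $\psi$ uniformly within $\delta/8$ of $1-\ell$. Write $\psi(z)=\int\hat\psi(k)e^{ik\cdot z}dk$, and set $W_0=\int|\hat\psi|$ and $\chi=\arg\hat\psi$. Then

$$
\psi(z)=W_0\,\mathbb E\cos(k\cdot z+\chi(k)),
$$

where $k$ has density $|\hat\psi|/W_0$ and $\mathbb E|k|<\infty$. Lemma 2 gives nonzero $k_1,\dots,k_m$ such that replacing this expectation by the sample average changes $\psi$ by at most $\delta/8$ on $[-L,L]^2$.

Choose the spacing and orientation of module $\nu$ so that the first row of $B_\nu$ is $k_\nu/2\pi$. Riemann sums of a Riemann integrable function converge uniformly over the choice of sample points. Applied to $G(\theta)e^{-2\pi i\theta_1}$, this gives

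$$
q^{-2}\sum_\theta G(B_\nu x-\theta)e^{2\pi i\theta_1}\longrightarrow\hat G\,e^{ik_\nu\cdot x},
$$

uniformly in $x$ and $B_\nu$. Define

$$
w_{\nu,\theta}(a)=W_0\operatorname{Re}\Big[\hat G^{-1}e^{i(2\pi\theta_1-k_\nu\cdot a+\chi(k_\nu))}\Big].
$$

For large $q$, the quantity $\langle w(a)g(x)\rangle$ is within $\delta/4$ of the sample average at $z=x-a$. The three errors sum to $\delta/2$, and we may take $W=W_0/|\hat G|$. ∎

For an on/off code, let $d(x,x')=\langle|g(x)-g(x')|\rangle$ be the fraction of cells whose states differ at the two positions.

**Lemma 4.** *For every $\eta>0$ there are $\lambda,K_0,C$ such that, for $m\ge C\ln L$ and $q\ge C$, some code with $m$ on/off modules of spacing $\lambda$ satisfies, throughout $A$,*

$$
d(x,x')\le\eta\ \text{ if }|x-x'|\le1,\qquad
d(x,x')\ge\tfrac12-\eta\ \text{ if }|x-x'|>K_0. \tag{16}
$$

*Proof.* Let $F(s)=\int|G(\theta+s)-G(\theta)|\,d\theta$. This function is periodic and Lipschitz, vanishes at zero, and has mean $1/2$. In a module with matrix $B$, the fraction of differing cells is $F(B(x-x'))+O(1/q)$, uniformly in $x,x'$ and $B$. This is because the boundaries of two shifted triangles meet only $O(q)$ of the $q^2$ phase squares.

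Choose $\lambda$ so that $F(Bz)\le\eta/2$ for $|z|\le1$ and every orientation. For a uniformly random orientation, $\mathbb EF(Bz)\to1/2$ as $|z|\to\infty$. Indeed, $F$ is a uniform limit of trigonometric polynomials, and each nonconstant harmonic averages to a Bessel function $J_0(c|z|)$ with $c>0$, which tends to zero.

Choose $K_0$ so that $\mathbb EF(Bz)\ge1/2-\eta/4$ for $|z|>K_0$. Select the orientations by Lemma 2 with accuracy $\eta/4$, and take $q$ large enough that the $O(1/q)$ term is at most $\eta/2$. ∎

## SUPPLEMENTAL INFORMATION

### Proof of Theorem 1

Take $\Delta=1$ and use the code of Lemma 3. Let $\hat X_t$ be the lexicographically first maximizer of $\langle w(a)u(t)\rangle$ over $a\in A$. This decoder does not depend on a description. For any description $Y$, Eq. (15) and the definitions of $u$ and $v$ give

$$
\begin{aligned}
\mathbb E[1-\ell(X_t-\hat X_t)]
&\ge\mathbb E\langle w(\hat X_t)u\rangle-\delta/2\\
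&\ge\mathbb E\langle w(Y_t)u\rangle-\delta/2\\
&\ge\mathbb E\langle w(Y_t)v\rangle-W\,\mathbb E\langle|v-u|\rangle-\delta/2\\
&\ge\mathbb E[1-\ell(X_t-Y_t)]-W\,\mathbb E\langle|v-u|\rangle-\delta .
\end{aligned}
$$

On $[0,1]^2$ we have $\kappa(v,u)\ge(v-u)^2/2$, since $\varphi''\ge1$. If $Y$ has rate at most $R$, Eq. (14) and the Cauchy–Schwarz inequality bound the time average of $\mathbb E\langle|v-u|\rangle$ by $\sqrt{2R\ln2/(Nr)}$. Taking the infimum over $Y$ proves Eq. (4).

Now put $R=N_0r/(e\ln2)$. Take the smallest allowed $m$, and then the smallest allowed $q$ for which the last term of Eq. (4) is at most $\delta$. This gives Eq. (5), and the comparison follows from Eq. (2). ∎

### Proof of Theorem 2(a)

Take $\Delta=1$. Let $h$ be the binary entropy in bits, which satisfies $h(u)\ge4u(1-u)$ (Topsøe, 2001). Choose $0<\eta\le1/100$ with

$$
(1-2\eta)\big(1-10h(2\eta)\big)\ge\frac1{1+\delta},
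$$

and use the code of Lemma 4.

Fix $t$ and condition on $Z_{<t}$. Until the last paragraph, all probabilities and expectations are conditional on these spikes. Define

$$
J=\langle h(u)\rangle-\mathbb E\langle h(v)\rangle,\qquad
\gamma=\langle4u(1-u)\rangle,\qquad
\beta=\mathbb P(|X_t-Y_t|>1).
$$

The quantity $J$ is the mean relative entropy, in bits, between Bernoulli laws with parameters $v_\mu$ and $u_\mu$.

Two independent posterior samples of $X_t$ have mean distance $\gamma/2$ as measured by $d$. Hence there is $a\in A$ with

$$
\langle|u-g(a)|\rangle=\mathbb E\,d(X_t,a)\le\gamma/2 .
$$

We claim that $p=\mathbb P(|X_t-a|>K_0+1)$ satisfies

$$
p\le(1+\delta)J+\beta/\eta. \tag{17}
$$

This is immediate if $\beta>\eta$, so assume that $\beta\le\eta$. Since the tuning curves are binary,

$$
\langle|v-g(Y_t)|\rangle=\mathbb E[d(X_t,Y_t)\mid Y]. \tag{18}
$$

*Case $\gamma\ge1/10$.* By Eq. (16), the mean of Eq. (18) is at most $\eta+\beta\le2\eta$. Since $h(v_\mu)=h(|v_\mu-g_\mu(Y_t)|)$, concavity gives $\mathbb E\langle h(v)\rangle\le h(2\eta)$. Therefore

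$$
J\ge\gamma-h(2\eta)\ge\gamma\big(1-10h(2\eta)\big).
$$

Equation (16) also gives $(1/2-\eta)p\le\gamma/2$. Thus $p\le(1+\delta)J$.

*Case $\gamma<1/10$.* For every cell, the triangle inequality implies

$$
(v_\mu-u_\mu)^2\ge|g_\mu(Y_t)-g_\mu(a)|-2|v_\mu-g_\mu(Y_t)|-2|u_\mu-g_\mu(a)|,
$$

because the first term on the right is 0 or 1. Average over cells and integrate over the event $H=\{|Y_t-a|>K_0\}$. Equations (16) and (18) give

$$
\mathbb E\langle(v-u)^2\rangle\ge\left(\tfrac12-3\eta-\gamma\right)\mathbb P(H)-2\beta\ge0.37\,\mathbb P(H)-2\beta .
$$

By Pinsker's inequality, $J\ge(2/\ln2)\,\mathbb E\langle(v-u)^2\rangle\ge\mathbb P(H)-6\beta$. Hence $p\le\mathbb P(H)+\beta\le J+7\beta$. This proves Eq. (17).

Set $K=K_0+2$ and fix a finite net of radius 1 in $A$. Let the decoder report the net point that minimizes the posterior probability of an error greater than $K$. This probability is at most $p$. The cells occur in complementary pairs, and $\kappa(v,u)+\kappa(1-v,1-u)$ is the Bernoulli relative entropy in nats. Thus Eq. (14) reads

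$$
\frac1T\int_0^T\mathbb EJ\,dt\le\frac RS .
$$

Averaging Eq. (17) over spikes and time proves Eq. (6), for $C\ge1/\eta$. ∎

### Proof of Theorem 2(b)

Write $f_\mu=rg_\mu$. Choose an integer $n\ge2$ with $n/(n-1)+2/n\le1/(1-\delta)$. A sufficiently large arena contains $n^2$ points at mutual distances greater than $2K\Delta$. Their total firing rates lie in $[0,2S]$, so some $n$ of them have total rates within $2S/n$ of one another.

We apply the averaging argument of Plotkin (1960) to these $n$ points. Among $n$ numbers in $[0,r]$, any threshold separates at most $n^2/4$ pairs. Their mean pairwise difference is therefore at most $rn/(2(n-1))$. Summing over cells, we find two of the points, $x$ and $x'$, with $\sum_\mu|f_\mu(x)-f_\mu(x')|\le Sn/(n-1)$. Abbreviate their rates by $f_\mu$ and $f'_\mu$. Then

$$
c:=\max\Big(\sum f_\mu,\sum f'_\mu\Big)-\sum\min(f_\mu,f'_\mu)
=\frac12\sum|f_\mu-f'_\mu|+\frac12\Big|\sum(f_\mu-f'_\mu)\Big|
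\le\frac{S}{2(1-\delta)} .
$$

Let the motion choose $x$ or $x'$ by an independent fair coin every $1/R$ seconds. Spikes emitted before a choice carry no information about it. Consider a spike pattern in the $s$ seconds that follow the choice. Under either alternative, its density is at least

$$
\exp\Big[-s\max\Big(\sum f_\mu,\sum f'_\mu\Big)\Big]\prod_{\text{spikes}}\min(f_\mu,f'_\mu).
$$

This common lower bound has total mass $e^{-cs}$. Since no estimate is within $K\Delta$ of both points, the error probability is at least $e^{-cs}/2$. Hence

$$
\Lambda_{K\Delta}\ge\frac R2\int_0^{1/R}e^{-Ss/(2(1-\delta))}\,ds
\ge(1-\delta)\left(1-e^{-S/(2R)}\right)\frac RS .\qquad∎
$$

### Proof of Theorem 3

**(a)** Apply Theorem 2(a) at each scale with $\delta/3$ in place of $\delta$. This fixes $K$. Take the smallest allowed number of modules, and the smallest allowed $q$ such that $N_jr/2\ge(1+\delta/3)R_j/\varepsilon_j$. By enlarging the constant in Theorem 2, we may assume that increasing an allowed $q$ by one multiplies $N_j$ by at most $1+\delta/3$. Equation (8) follows. Demand $j$ is met by decoding the corresponding modules alone.

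**(b)** *Division of capacity.* Partition $A$ into nested squares of sides $\Delta_0,\dots,\Delta_M$. For a uniformly random point of $A$, let $g^{(j)}_\mu$ be the mean of $g_\mu$ on the square of level $j$ that contains it. These means form a martingale in $j$. Define, in nats per second,

$$
I_j=r\sum_\mu\mathbb E\,\kappa\big(g^{(j)}_\mu,g^{(j-1)}_\mu\big)
=r\sum_\mu\mathbb E\Big[\varphi\big(g^{(j)}_\mu\big)-\varphi\big(g^{(j-1)}_\mu\big)\Big].
$$

The sum over $j$ telescopes, so $\sum_jI_j\le Nr/e$. It remains to show that demand $j$ forces

$$
I_j\ge(1-\varepsilon_j-\delta)\frac{R_j\ln2}{\varepsilon_j}. \tag{19}
$$

*A motion confined to one scale.* For a square $w$ of level $j$, let $g^w_\mu$ be the mean of $g_\mu$ on $w$, and put

$$
\iota(w)=r\sum_\mu\kappa\big(g_\mu^w,g_\mu^{\mathrm{parent}(w)}\big).
$$

For some parent square, the mean of $\iota$ over its children is at most $I_j$. Set $\omega=\delta/4$. By Markov's inequality, at least a fraction $\omega$ of these children have $\iota(w)\le I_j/(1-\omega)$. Sort them by their row and column indices modulo $\lceil2K\rceil+2$, and retain the largest class. This leaves $Q\ge\omega Q_0^2/(2K+3)^2$ squares at mutual distances greater than $2K\Delta_j$. Take $Q_0$ large enough that $Q\omega>1$.

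Let $T=(\log_2Q)/R_j$. Choose one of these squares, $V$, uniformly, and resample the position uniformly inside it every $\tau$ seconds. The center of $V$ is a description of rate $R_j$ and accuracy $\Delta_j$. Demand $j$ therefore gives a real-time estimator of $V$ whose time-averaged error probability is at most $\varepsilon_j$.

Given $V$, the spike law in one resampling interval differs by $O(\tau^2)$ in total variation from that of independent Poisson processes with constant rates $rg_\mu^V$. Over $[0,T]$ the difference is $O(\tau)$. Letting $\tau\to0$, the Bayes estimator in the constant-rate model also has time-averaged error at most $\varepsilon_j$. We work in this model from now on.

*The time needed to identify the square.* We use a stopping argument in the spirit of Burnashev (1976). Let $P_w$ be the spike law given $V=w$, let $\bar P$ be the uniform mixture of these laws, and let $P_*$ be the law with the parent's mean rates. Let $\pi_t$ be the posterior probability of the true square, and define

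$$
\sigma=\min\big(T,\ \inf\{t:\pi_t\ge\omega\}\big).
$$

For any probability vector, the total mass of the entries smaller than $\omega$ is at most $(1-\text{largest entry})/(1-\omega)$. Thus $\mathbb P(\pi_t<\omega)$ is at most the Bayes error at time $t$ divided by $1-\omega$. Writing $\varepsilon'=\varepsilon_j/(1-\omega)$, we obtain

$$
\mathbb E\sigma\le T\varepsilon',\qquad \mathbb P(\sigma<T)\ge1-\varepsilon'.
$$

Consider the log likelihood ratio of the spikes up to time $t$,

$$
\xi_t=\ln\frac{dP_V}{dP_*}=\ln(Q\pi_t)+\ln\frac{d\bar P}{dP_*}.
$$

Given $V$, the process $\xi_t-\iota(V)t$ is a martingale. Optional stopping gives

$$
\mathbb E\xi_\sigma\le\frac{I_jT\varepsilon_j}{(1-\omega)^2}.
$$

Both $1/(Q\pi_t)$ under $P_V$ and $dP_*/d\bar P$ under $\bar P$ are nonnegative supermartingales that start at 1. By the maximal inequality, each exceeds $e^s$ at some time with probability at most $e^{-s}$. The supremum of the negative part of each of the two terms in $\xi_t$ therefore has mean at most 1. On $\{\sigma<T\}$, right continuity gives $\pi_\sigma\ge\omega$. Hence

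$$
\mathbb E\xi_\sigma\ge(1-\varepsilon')\ln(Q\omega)-2 .
$$

Combining the two bounds and substituting $T=\ln Q/(R_j\ln2)$ yields

$$
\frac{I_j\varepsilon_j}{R_j\ln2}\ge1-\varepsilon_j-2\omega-\frac{2+\ln(1/\omega)}{\ln Q}.
$$

For sufficiently large $Q_0$ the last fraction is at most $\delta/2$. This proves Eq. (19), and summing over $j$ gives Eq. (9). ∎

### Proof of Theorem 4

**(a)** Let $P_0$ be the law of $N$ independent Poisson processes of rate $r$. The spike law for every trajectory has a density with respect to $P_0$. Consider randomized decoders with outputs in the finite net used for Theorem 2(a). Such a decoder is a predictable probability vector on the net. These vectors form a convex, weak-* compact subset of $L^\infty(dt\otimes P_0)$. For each trajectory, the lost fraction is a weak-* continuous linear function of the decoder.

Take a finite collection of pairs $(x,\alpha)$, and any distribution on it. This defines a motion and a description $Y=y^\alpha$, with

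$$
I(X;Y)\le H(\alpha)\le\mathbb E\,b_\alpha,
$$

where $H$ denotes entropy and the last step uses $\sum_\alpha 2^{-b_\alpha}\le1$. By Eq. (6), some decoder satisfies Eq. (12) on average under this distribution.

The minimax theorem for a separately continuous, bi-affine function on two compact convex sets (Sion, 1958) now gives one decoder that satisfies Eq. (12) for every pair in the collection. Thus the closed sets of decoders defined by the individual inequalities (12) have the finite intersection property. By compactness they have a common element.

**(b)** The update keeps all weights positive. It conserves their sum, since the contribution of each pair $(\alpha,\alpha')$ is antisymmetric. Fix $x$ and $\alpha$, and let $p_t$ be the total weight of paths farther than $K_0\Delta$ from $y^\alpha_t$. Spikes arrive at total rate $S$, and the spiking cell is uniform among the cells active at $x_t$. For this cell, the mean of $g_\mu(y)$ is $1-d(x_t,y)$.

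Denote the sum in Eq. (11) by $U$, so that $|U|\le p_t$. Suppose first that $|x_t-y_t^\alpha|\le\Delta$. By Eq. (16) and the triangle inequality, each $\alpha'$ in the sum has

$$
d(x_t,y_t^{\alpha'})-d(x_t,y_t^\alpha)\ge\tfrac12-3\eta\ge0.47 .
$$

The mean of $U$ is therefore at least $0.47p_t$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/4$, the mean change in $\ln\pi_\alpha$ per spike is at least

$$
\frac{0.47\,p_t}{4}-\frac{p_t^2}{16}\ge\frac{p_t}{20}.
$$

At all other times, the change per spike is at least $\ln(3/4)>-0.3$. The total increase of $\ln\pi_\alpha$ cannot exceed $b_\alpha\ln2$. Consequently,

$$
\frac S{20}\,\mathbb E\int_{\{t:\,|x_t-y_t^\alpha|\le\Delta\}}p_t\,dt\le b_\alpha\ln2+0.3\,ST\epsilon_\alpha(x).
$$

At the times in this integral, the readout errs by more than $K\Delta$ with conditional probability at most $p_t$. The remaining times contribute at most $\epsilon_\alpha(x)$ to the lost fraction. Since $20\ln2<14$, Eq. (13) follows. ∎
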